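# Spectra and Mutual Information Bounds of Stable Bias-Free Random Networks: a Study Beyond Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ughi and Tanner derived the spectrum of the covariance that remains in a hidden layer of a random network after linear regression on the input. Their derivation fixes the depth and assumes that the hidden units are independent. Here both restrictions are removed, for bias-free networks with Gaussian weights and inputs, comparable widths $n$, and a bounded odd activation whose variance map has a stable, globally attracting positive fixed point. The covariance is shown to be within $O(n^{-1/4})$, in expected operator norm, of that of an explicit linear network, which identifies its eigen-distribution. With noise in every layer, the estimate is uniform over all depths. Without noise it is uniform up to depth $e^{cn}$, and an exponential restriction is in general necessary. For noisy networks of constant width with non-vanishing linear gain, the Gaussian lower bound on the mutual information at depth $L$ is then shown to equal an explicit infinite-width value times $\exp\{(\gamma+o(1))L/n+o(1)\}$, uniformly in $L$, with $\gamma$ in closed form.

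**Keywords** Neural Network Initialisation, Mutual Information, Random Matrix Theory

## 1 Introduction

A network at initialisation is a random function, and one way of comparing initialisations is to ask how much information about the input reaches a deep layer. The networks considered here are

$$h^{(\ell)}=W^{(\ell)}y^{(\ell-1)}+\eta^{(\ell)},\qquad y^{(\ell)}=\phi(h^{(\ell)}),\qquad y^{(0)}=x, \tag{1}$$

where $x\sim\mathcal N(0,\sigma_x^2I)$, $\eta^{(\ell)}\sim\mathcal N(0,\sigma_n^2I)$ and $W^{(\ell)}_{ij}\sim\mathcal N(0,s/n_{\ell-1})$ are independent. Throughout, $s=\sigma_w^2>0$, $\sigma_x>0$ and $\sigma_n\ge0$. The widths satisfy $n\le n_\ell\le\omega n$ for a fixed $\omega$. The activation $\phi$ is odd, measurable, polynomially bounded and not almost everywhere zero.

Let $\mathbb E_x$ average over the input and the noise with the weights fixed. All layers are centred because $\phi$ is odd. Set

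$$\Omega_\ell=\mathbb E_x[y^{(\ell)}y^{(\ell)\top}],\qquad \Gamma_\ell=\sigma_x^{-1}\mathbb E_x[y^{(\ell)}x^\top],\qquad M_\ell=\Omega_\ell-\Gamma_\ell\Gamma_\ell^\top\succeq0.$$

The corresponding matrices for $h^{(\ell)}$ are

$$\Lambda_\ell=W^{(\ell)}\Omega_{\ell-1}W^{(\ell)\top}+\sigma_n^2I,\qquad \Sigma_\ell=W^{(\ell)}\Gamma_{\ell-1},\qquad K_\ell=\Lambda_\ell-\Sigma_\ell\Sigma_\ell^\top\succeq\sigma_n^2I.$$

For $\sigma_n>0$, the lower bound of [1] on the mutual information, given the weights, is

$$I(x;h^{(L)})\ \ge\ I^{\mathcal G}_L:=\tfrac12\,\mathbb E\log\frac{\det\Lambda_L}{\det K_L}. \tag{2}$$

To approximate (2), the main theorem of Ughi and Tanner [2, Theorem 3.2] gives a Stieltjes transform for $M_\ell$. It builds on [3, 4] and assumes that $\ell$ is fixed, that $\phi$ is smooth, and that the previous layer has independent Gaussian coordinates. The last assumption is not satisfied by (1), and [2] reports a visible error in deeper layers.

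Much more is understood at fixed depth. Iterated Marchenko-Pastur laws describe the Gram matrices of deep features [5, 6], and their outliers are studied in [7]. The linear recursion for population covariances used below appears in [8, 9, 10]. An $O(1)$ Frobenius error for it is conjectured in [11], for a broader class of weights, and a recurrent analogue is derived by the cavity method in [12]. Variational formulas for the information in a fixed number of layers are given in [13, 14, 15].

None of these results lets the depth grow with the width, and arguments based on Lipschitz concentration lose a constant factor at every layer. There is a further difficulty for (2): it decays exponentially in $L$, so an additive error $o(n)$ says little about a deep network. The present work addresses both points. To the author's knowledge, neither the depth-uniform spectral law nor the relative asymptotics of (2) has appeared before.

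### 1.1 Outline and main contributions

Section 2 describes the linear network that serves as the approximation. Section 3.1 states the main result, Theorem 3.1, which replaces [2, Theorem 3.2]. It needs neither independence nor smoothness, holds in operator norm, and is uniform in depth under a stability condition and noise. Section 3.2 verifies this condition for saturating activations and shows that the exponential depth restriction without noise cannot be dropped. Section 3.3 states Theorem 3.2, which evaluates (2) at all depths for stable noisy networks of constant width. The two theorems are proved in Appendices A and B.

Below, $\|\cdot\|$ is the operator norm, $\operatorname{esd}$ is the empirical spectral distribution, and $\mathcal W_1$ is the Wasserstein distance. The constants $C,c>0$ and $\theta\in(0,1)$ may change between lines. They depend on the model parameters, but not on $n$ or on the layer.

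## 2 Linear Approximation

For $Z\sim\mathcal N(0,1)$ and $q>0$, define the smooth functions

$$V(q)=\mathbb E\,\phi(\sqrt qZ)^2,\qquad a(q)=q^{-1/2}\,\mathbb E[Z\phi(\sqrt qZ)],$$

$$b(q)=V(q)-q\,a(q)^2,\qquad F(q)=\sigma_n^2+sV(q).$$

Let $q_1=\sigma_n^2+s\sigma_x^2$ and $q_{\ell+1}=F(q_\ell)$. Write $a_\ell=a(q_\ell)$, $b_\ell=b(q_\ell)$ and $\rho_\ell=sa_\ell^2$.

The approximating network has the same weights as (1), but replaces $\phi(h)$ at layer $\ell$ by $a_\ell h$ plus independent noise of variance $b_\ell$. Its matrices satisfy

$$\hat K_\ell=W^{(\ell)}\hat M_{\ell-1}W^{(\ell)\top}+\sigma_n^2I,\qquad \hat M_\ell=a_\ell^2\hat K_\ell+b_\ell I,\qquad \hat M_0=0. \tag{3}$$

The pair $(\hat\Lambda_\ell,\hat\Omega_\ell)$ obeys the same recursion from $\hat\Omega_0=\sigma_x^2I$.

**Theorem 2.1** ([16, 17]). *Let $W$ be $n'\times n$ with independent $\mathcal N(0,s/n)$ entries, where $n'/n\to c\in(0,\infty)$. Let $T\succeq0$ be independent of $W$, with $\operatorname{esd}(T)$ converging almost surely to a compactly supported law $\nu$. Then $\operatorname{esd}(WTW^\top)$ converges almost surely to a law $\mathsf{MP}_c(\nu)$. For $\operatorname{Im}z>0$, its Stieltjes transform $\mathcal G(z)=\int(z-t)^{-1}\mathsf{MP}_c(\nu)(dt)$ is the unique solution in the lower half-plane of*

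$$z=\frac1{\mathcal G}+\int\frac{st}{1-cst\,\mathcal G}\,\nu(dt). \tag{4}$$

By (4), the moments of $\mathsf{MP}_c(\nu)$ are polynomials in $c$ and the moments of $\nu$. With affine maps acting on laws by push-forward, define

$$\nu^K_\ell=\sigma_n^2+\mathsf{MP}_{n_\ell/n_{\ell-1}}(\nu^M_{\ell-1}),\qquad \nu^M_\ell=a_\ell^2\,\nu^K_\ell+b_\ell,\qquad \nu_0^M=\delta_0. \tag{5}$$

Define $(\nu^\Lambda_\ell,\nu^\Omega_\ell)$ in the same way from $\nu_0^\Omega=\delta_{\sigma_x^2}$.

The log-determinants of these laws reduce to a scalar network. For $u\in(0,\infty)^L$ and $\beta_0\ge0$, put

$$Q_1=\sigma_n^2+su_1\beta_0,\qquad Q_{\ell+1}=\sigma_n^2+su_{\ell+1}(a_\ell^2Q_\ell+b_\ell),$$

and

$$\Phi_L(\beta_0)=\min_u\Big\{\log Q_L+\sum_{\ell=1}^L(u_\ell-1-\log u_\ell)\Big\},\qquad \mathcal I_L=\tfrac12\big(\Phi_L(\sigma_x^2)-\Phi_L(0)\big). \tag{6}$$

**Proposition 1.** *For equal widths and $\sigma_n>0$, one has $\int\log t\,d\nu_L^\Lambda=\Phi_L(\sigma_x^2)$ and $\int\log t\,d\nu_L^K=\Phi_L(0)$.*

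*Proof.* For $z>0$ and $r\ge0$, the Shannon transform identity [18] reads

$$\int\log(z+rt)\,\mathsf{MP}_1(\nu)(dt)=\min_{u>0}\Big\{\int\log(z+rsut)\,\nu(dt)+u-1-\log u\Big\}.$$

Indeed, the two sides agree at $r=0$. The objective is strictly convex in $\log u$, and (4) identifies its minimiser as $u=-(z/r)\mathcal G(-z/r)$. Both sides then have $r$-derivative $(1-u)/r$. Apply the identity once for each layer, starting from the last. ∎

Freezing every $u_\ell$ at $1$ replaces each spectrum by its mean, as in the mean-field approximation of [1]. Related formulas for Gaussian networks appear in [14].

## 3 Spectra Calculations Beyond Fixed Depth

### 3.1 Eigenspectra of $M_L$, $K_L$, $\Omega_L$ and $\Lambda_L$

The stability condition is the following.

**(S)** $\phi$ is bounded, and $F$ has a fixed point $q_*>0$, with $|F'(q_*)|<1$, to which every orbit in $(0,\infty)$ converges.

No contraction of the network itself is required, so the chaotic phase is allowed. Under (S), write $\lambda=F'(q_*)$ and $\rho=sa(q_*)^2$. A bounded nonzero $\phi$ is not linear, so $b>0$. The identity $q_*=\sigma_n^2+sb(q_*)+\rho q_*$ then gives $\rho<1$.

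**Theorem 3.1.** *Consider any one of the following ranges of depths:*

- *(R1) $L\le L_0$ for a fixed $L_0$, on which the constants may depend;*
- *(R2) all $L\ge1$, if (S) holds and $\sigma_n>0$;*
- *(R3) $L\le e^{cn}$ for a small constant $c>0$, if (S) holds and $\sigma_n=0$.*

*Let $X$ be any of $M,K,\Omega,\Lambda$. With suprema taken over the chosen range, the following hold.*

*(a) For all large $n$,*

$$\sup_L\mathbb E\|X_L-\hat X_L\|\le Cn^{-1/4},\qquad \sup_L\mathbb E\|X_L-\hat X_L\|_F\le C.$$

*(b) As $n\to\infty$, $\ \sup_L\mathbb E\,\mathcal W_1(\operatorname{esd}(X_L),\nu_L^X)\to0$.*

*(c) For equal widths, the expected Hausdorff distance between the spectrum of $X_L$ and the support of $\nu^X_L$ tends to zero, uniformly in $L$.*

The proof is given in Appendix A.

For comparison, take equal widths and $\sigma_n=0$. In the population limit, the equation in [2, Theorem 3.2] amounts to replacing $\nu^M_{\ell-1}$ in (5) by a point mass at its mean. This is exact for $\ell\le2$. However, (4) gives

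$$\operatorname{Var}\nu_\ell^M=\rho_\ell^2\int t^2\,d\nu^M_{\ell-1}.$$

If the gains $a_j$ are nonzero, the replacement therefore understates the variance at every $\ell\ge3$.

### 3.2 Role of the activation and of the noise

Call $\phi$ *saturating* if it is bounded and, on $(0,\infty)$, it is positive and non-decreasing with $\phi(t)/t$ non-increasing. Examples are $\tanh$, $\operatorname{erf}$, hard-tanh and $\operatorname{sign}$. Write $\phi'(0+)=\lim_{t\downarrow0}\phi(t)/t\in(0,\infty]$.

**Proposition 2.** *(i) A saturating activation satisfies (S) if $\sigma_n>0$ or $\sigma_w\phi'(0+)>1$. In the remaining case, Theorem 3.1(b) still holds uniformly over all $L$.*

*(ii) For $\phi=\operatorname{sign}$, $\sigma_n=0$ and equal widths, the conclusion of Theorem 3.1(b) fails for $M_L$ when $L\ge3^n$.*

*Proof.* (i) The function $V$ is non-decreasing. With $g(t)=\phi(t)^2/t^2$, differentiating the Gaussian density gives

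$$2(qV'-V)=q\,\mathbb E\big[Z^2(Z^2-3)\big(g(\sqrt q|Z|)-g(\sqrt{3q})\big)\big]<0.$$

Hence $0\le qF'<F$, and $F(q)/q$ decreases strictly to $0$. Its limit at $0$ is infinite if $\sigma_n>0$, and equals $s\phi'(0+)^2$ otherwise. If this limit exceeds $1$, there is a unique positive fixed point. It has $0\le F'<1$, and it attracts every orbit because $F$ is monotone.

Otherwise $F(q)<q$ for all $q>0$, so $q_\ell\to0$. Conditioning on the previous layer also shows that $n_\ell^{-1}\mathbb E\operatorname{tr}\Lambda_\ell$ is non-increasing in $\ell$. It tends to $q_\ell$ for fixed $\ell$. Thus, for all $L>L_0$, the two laws in (b) have expected means at most $Cq_{L_0}+o(1)$. Use (R1) for $L\le L_0$, and let $L_0\to\infty$.

(ii) Send two independent inputs through the network. Given the past, their activations agree at each coordinate independently, with some probability $p$. So $y=\pm y'$ occurs with probability $p^n+(1-p)^n\ge2^{1-n}$, and it persists once it occurs. For $L\ge3^n$,

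$$\mathbb E\|\Omega_L\|_F^2=\mathbb E(y^{(L)}\cdot y'^{(L)})^2\sim n^2,\qquad\operatorname{tr}\Omega_L=n.$$

Therefore $\mathbb E\|\Omega_L\|\sim n$, and the other eigenvalues have expected sum $o(n)$. Since $0\preceq M_L\preceq\Omega_L$, the law $\operatorname{esd}(M_L)$ tends weakly to $\delta_0$ in probability. But $\nu_L^M$ is supported in $[1-2/\pi,\infty)$. ∎

### 3.3 Estimation of the mutual information bound

Let $\tilde a(q)=q^{-1/2}\mathbb E[Z\phi(\sqrt qZ)^3]$. With all functions evaluated at $q_*$, define

$$\alpha=\frac{a'}a,\qquad v_1=\frac{s^2\operatorname{Var}\big(\phi(\sqrt{q_*}Z)^2\big)}{1-\lambda^2},\qquad v_3=\frac{s^2V^2}{1-\rho^2},$$

$$\delta=\frac{(\lambda\alpha+F''/2)\,v_1+s(\tilde a/a-V)}{1-\lambda},\qquad \gamma=2\alpha\delta+\frac{a''}{a}\,v_1+2\alpha^2v_3. \tag{7}$$

**Theorem 3.2.** *Assume equal widths $n$, $\sigma_n>0$ and (S). Assume also that $a$ does not vanish at $q_*$ or at any $q_\ell$. Then there is a sequence $\varepsilon_n\to0$ such that, for all large $n$ and every $L\ge1$,*

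$$\left|\log\frac{I^{\mathcal G}_L}{n\,\mathcal I_L}-\gamma\,\frac Ln\right|\le\varepsilon_n\Big(1+\frac Ln\Big). \tag{8}$$

*Moreover, $\mathcal I_L/\rho^L$ has a finite positive limit as $L\to\infty$.*

The proof is given in Appendix B. The hypotheses on $\phi$ hold for every saturating activation, for all $\sigma_w,\sigma_n>0$.

Thus $I_L^{\mathcal G}\sim n\mathcal I_L$ whenever $L=o(n)$, even when both sides are far smaller than any power of $n$. If $L/n\to\tau<\infty$, their ratio tends to $e^{\gamma\tau}$, so the range $L=o(n)$ is sharp whenever $\gamma\neq0$.

For $\phi=\operatorname{sign}$ one has $v_1=\delta=0$, and

$$q_*=s+\sigma_n^2,\qquad\rho=\frac{2s}{\pi q_*},\qquad\gamma=\frac{s^2}{2q_*^2(1-\rho^2)}>0.$$

For $\tanh$, dominated convergence in (7) gives $\gamma\to\pi^2/(2\pi^2-8)>0$ as $\sigma_w\to\infty$.

## 4 Final Considerations

For stable noisy networks, the covariance spectra are described by (5) at every depth. The lower bound (2) is more sensitive: under the hypotheses of Theorem 3.2, it departs from its infinite-width value by the factor $e^{\gamma L/n}$ when depth and width are comparable.

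Biases and activations that are not odd have not been treated, and the rate $n^{-1/4}$ is not claimed to be optimal. In the noiseless ordered and critical cases, the norm estimates are proved only at fixed depth. Theorem 3.2 evaluates the lower bound (2) and makes no claim that this bound is tight.

## References

[1] J. Tanner and G. Ughi. Mutual information of neural network initialisations: mean field approximations. *IEEE ISIT* (2021).

[2] G. Ughi and J. Tanner. Mutual information of neural network initializations: a random matrix theory study. Preprint (2023).

[3] J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS* (2017).

[4] L. Benigni and S. Péché. Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.* 26 (2021).

[5] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS* (2020).

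[6] C. Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850.

[7] Z. Wang, D. Wu and Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.

[8] H. Cui, F. Krzakala and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.

[9] D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.

[10] D. Bosch, A. Panahi and B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.

[11] D. Schröder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999.

[12] D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.

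[13] M. Gabrié et al. Entropy and mutual information in models of deep neural networks. arXiv:1805.09785.

[14] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.

[15] H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.

[16] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1 (1967).

[17] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).

[18] A. M. Tulino and S. Verdú. *Random Matrix Theory and Wireless Communications.* Now Publishers (2004).

[19] M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. arXiv:2206.02768.

[20] A. Joudaki, H. Daneshmand and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

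[21] M. S. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete* 40 (1977).

[22] H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* 131 (2005).

[23] G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28 (1999).

[24] D. A. Roberts, S. Yaida and B. Hanin. *The Principles of Deep Learning Theory.* arXiv:2106.10165.

[25] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

## A Proof of Theorem 3.1

The error made at one layer is expressed through the overlaps of at most four independent signals. Section A.1 controls these overlaps uniformly in depth, Section A.2 bounds the error of one layer, and Section A.3 sums the errors.

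### A.1 Independent copies of the signal

Send $k$ independent copies of the input and noise through the same weights, and put

$$(G_\ell)_{ij}=\sigma_n^2\delta_{ij}+\frac{s}{n_{\ell-1}}\,y_i^{(\ell-1)}\cdot y_j^{(\ell-1)},\qquad\Delta_\ell=G_\ell-q_\ell I.$$

Given the earlier layers, the $k$-tuples of pre-activations at the neurons of layer $\ell$ are independent with law $\mathcal N(0,G_\ell)$. Hence $(G_\ell)$ is a Markov chain. This is standard [19], and its stability is used in [20] to control the Gram matrix of a batch. Write $\mathbb E_G$ for expectation under $h\sim\mathcal N(0,G)$, and $|\cdot|$ for the Frobenius norm of $k\times k$ matrices.

The first lemma is a form of the classical Hermite rank estimate [21].

**Lemma A.1.** *Let $q$ range over a compact subset of $(0,\infty)$, and let $f_1,\dots,f_k$ satisfy a fixed polynomial bound. Suppose that $f_i$ is orthogonal under $\mathcal N(0,q)$ to all polynomials of degree less than $r_i$, where $\sum_ir_i=2r$. Then, for $G=qI+\Delta\succeq0$,*

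$$\Big|\mathbb E_G\prod_if_i(h_i)\Big|\le C|\Delta|^r(1+|\Delta|)^C.$$

*Proof.* For $|\Delta|\ge q/2$, use the polynomial bound. For $|\Delta|\le q/2$, the expectation has bounded derivatives of each order in $\Delta$, obtained by differentiating the density. By the heat equation, a derivative of order $j$ in $\Delta$ acts on the density as a derivative of order $2j$ in $h$. At $\Delta=0$ it therefore gives products $\prod_i\int f_i\,p_q^{(j_i)}$ with $\sum_ij_i=2j$, where $p_q$ is the $\mathcal N(0,q)$ density. If $j<r$, then some $j_i<r_i$ and the product vanishes. Taylor's theorem concludes. ∎

In (R2), let

$$\mathcal K=\{G\in\mathbb R^{2\times2}:\ \tfrac12\sigma_n^2I\preceq G\preceq2(\sigma_n^2+s\|\phi\|_\infty^2)I\}.$$

For $k=2$, this set contains every $G_\ell$ with $\ell\ge2$. It contains $q_*I$ in its interior.

**Lemma A.2.** *In each range of Theorem 3.1, $\mathbb E|\Delta_\ell|^p\le C_pn^{-p/2}$ for all $\ell\le L+1$ and $p\ge1$. In (R2), there is also $\theta<1$, independent of $p$, such that for $k=2$ and $G\in\mathcal K$,*

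$$\mathbb E\big[|\Delta_{\ell+j}|^p\,\big|\,G_\ell=G\big]\le C_p\big(\theta^{pj}|G-q_\ell I|^p+n^{-p/2}\big). \tag{9}$$

*Proof.* It suffices to take $k=2$. Write

$$G_{\ell+1}=\mathsf F(G_\ell)+\zeta_\ell,\qquad\mathsf F(G)=\sigma_n^2I+s\,\mathbb E_G[\phi(h)\phi(h)^\top].$$

Conditionally, $\zeta_\ell$ is an average of $n_\ell$ independent centred terms. The map $\mathsf F$ is polynomially bounded, is smooth at positive definite matrices, and sends $q_\ell I$ to $q_{\ell+1}I$. Hence

$$|\Delta_{\ell+1}|\le C|\Delta_\ell|(1+|\Delta_\ell|)^C+|\zeta_\ell|.$$

The matrix $\Delta_1$ is also an average of independent centred terms. Induction and the Marcinkiewicz-Zygmund inequality prove the case (R1).

Now assume (S). The terms of $\zeta_\ell$ are then bounded, and $|\Delta_{\ell+1}|\le C|\Delta_\ell|+|\zeta_\ell|$. We claim that, for $G$ in any compact set of positive definite matrices, the iterates $\mathsf F^j(G)$ stay in another such set and

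$$|\mathsf F^j(G)-q_{\ell+j}I|\le C\theta^j|G-q_\ell I|. \tag{10}$$

The diagonal entries evolve by $F$. By (S) and compactness, all orbits from a compact interval enter, in bounded time, an invariant neighbourhood of $q_*$ on which $|F'|\le\theta$. So $|(F^j)'|\le C\theta^j$ on that interval.

For the correlation $r=G_{12}/\sqrt{G_{11}G_{22}}$, Mehler's formula and Cauchy-Schwarz give

$$|\mathbb E_G\,\phi(h_1)\phi(h_2)|\le|r|\prod_{i=1,2}\big(V(G_{ii})-(1-r^2)\,b(G_{ii})\big)^{1/2}.$$

Since $F\ge sV$ and $b>0$, each step multiplies $|r|$ by a factor bounded away from $1$. This proves (10).

Choose $j_0$ with $C\theta^{j_0}\le\frac12$. As long as the chain stays in a region where $\mathsf F$ is uniformly Lipschitz,

$$|\Delta_{\ell+j_0}|\le\tfrac12|\Delta_\ell|+C\sum_{i=\ell}^{\ell+j_0-1}|\zeta_i|. \tag{11}$$

In (R2) this always holds from a state in $\mathcal K$, because $\mathcal K$ is convex and invariant under both $\mathsf F$ and the chain. Iterating (11) in $L^p$ gives (9), and hence the moment bound.

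In (R3), let $\epsilon_0=\frac12\inf_\ell q_\ell$, and apply (10) on the closure of $\bigcup_\ell\{|G-q_\ell I|\le\epsilon_0\}$. Consider the event that $|\Delta_1|\le\epsilon_0$ and $|\zeta_i|\le\epsilon$ for all $i\le L$. For a small enough constant $\epsilon$, induction on this event gives $|\Delta_\ell|\le\epsilon_0$ and (11) at $\ell=1,1+j_0,\dots$. Intermediate layers are covered by the one-step bound. By the Hoeffding and Bernstein inequalities, the complementary event has probability at most $CLe^{-c'n}$. Since $\Delta_\ell$ is bounded for $\ell\ge2$, the claim follows with $c=c'/2$. ∎

### A.2 Contribution of one layer

Define the errors

$$R_\ell=\Omega_\ell-a_\ell^2\Lambda_\ell-b_\ell I,\qquad D_\ell=\Gamma_\ell-a_\ell\Sigma_\ell.$$

**Lemma A.3.** *If the moment bounds of Lemma A.2 hold at layer $\ell$, then*

$$\mathbb E\|R_\ell\|_F^2+\mathbb E\|D_\ell\|_F^2\le C,\qquad\mathbb E\|D_\ell\|^4\le\frac Cn,$$

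$$\mathbb E\|R_\ell\|^4\le\frac Cn\Big(1+\big(\mathbb E\|\Omega_{\ell-1}\|^4\big)^{1/2}\Big).$$

*Proof.* Put

$$\psi(t)=\phi(t)-a_\ell t,\qquad\tilde\psi(t)=\phi(t)+a_\ell t,\qquad\chi=\psi\tilde\psi-b_\ell.$$

Lemma A.1 applies to these at $q=q_\ell$, with $r_i=3,1,2$ respectively.

*Diagonal entries.* One has $(R_\ell)_{ii}=\mathbb E_x\chi(h_i^{(\ell)})$. Writing a power of an expectation as an expectation over independent copies,

$$\mathbb E(R_\ell)_{ii}^{2p}=\mathbb E\,\mathbb E_{G_\ell}\prod_{j=1}^{2p}\chi(h_j)\le Cn^{-p}.$$

Summing over $i$ with $p=1,2$ gives the required bounds for the diagonal part.

*Off-diagonal entries.* Condition on the first $\ell-1$ weight matrices. Let $\mathcal H$ be the $L^2$ space of the input and the noise up to layer $\ell-1$. For the $i$-th row $w_i$ of $W^{(\ell)}$ and $\eta\sim\mathcal N(0,\sigma_n^2)$, define

$$f_i=\mathbb E_\eta\,\psi(w_i\cdot y^{(\ell-1)}+\eta),\qquad g_i=\mathbb E_\eta\,\tilde\psi(w_i\cdot y^{(\ell-1)}+\eta).$$

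The pairs $(f_i,g_i)\in\mathcal H^2$ are independent and identically distributed. The off-diagonal part of $R_\ell$ is $(B+B^\top)/2$, where $B_{ij}=\langle f_i,g_j\rangle\mathbf 1_{i\ne j}$. Using $2p$ copies,

$$\mathbb EB_{12}^{2p}=\mathbb E\Big[\mathbb E_{G_\ell}\prod_{j=1}^{2p}\psi(h_j)\cdot\mathbb E_{G_\ell}\prod_{j=1}^{2p}\tilde\psi(h_j)\Big]\le Cn^{-2p}. \tag{12}$$

The case $p=1$ gives $\mathbb E\|B\|_F^2\le C$.

Let $S_f=\mathbb E_{w_1}[f_1\otimes f_1]$, and define $S_g$ likewise. The integral kernel of $S_f$ is $\mathbb E_{G_\ell}\psi(h_1)\psi(h_2)$, so

$$\mathbb E\|S_f\|_{HS}^4\le Cn^{-6}. \tag{13}$$

Since $g_1=f_1+2a_\ell\,w_1\cdot y^{(\ell-1)}$, one also has $\|S_g\|\le2\|S_f\|+C\|\Omega_{\ell-1}\|/n$.

Now expand $\|B\|^4\le\operatorname{tr}(BB^\top)^2$. The $O(n^3)$ terms with a repeated index contribute $O(1/n)$ in total, by (12) and Hölder's inequality. Each term with four distinct indices has conditional expectation

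$$\operatorname{tr}(S_fS_gS_fS_g)\le\|S_g\|^2\|S_f\|_{HS}^2.$$

By (13) and Cauchy-Schwarz, these terms contribute at most $Cn^4\big(n^{-6}+n^{-5}(\mathbb E\|\Omega_{\ell-1}\|^4)^{1/2}\big)$. This proves the bounds on $R_\ell$.

*Cross-covariance.* The rows of $D_\ell$ are $d_i=\mathbb E_x[f_i\,x]/\sigma_x$. With two and four copies,

$$\mathbb E|d_1|^2=\sigma_x^{-2}\,\mathbb E\big[(x_1\cdot x_2)\,\mathbb E_{G_\ell}\psi(h_1)\psi(h_2)\big]\le C/n, \tag{14}$$

$$\mathbb E|d_1|^4=\sigma_x^{-4}\,\mathbb E\Big[(x_1\cdot x_2)(x_3\cdot x_4)\,\mathbb E_{G_\ell}\prod_{j=1}^4\psi(h_j)\Big]\le C/n^2.$$

The coordinates of $x/\sigma_x$ are orthonormal in $\mathcal H$, so $\mathbb E(d_1\cdot d_2)^2\le\mathbb E\|S_f\|_{HS}^2\le Cn^{-3}$. The claims follow from $\|D_\ell\|_F^2=\sum_i|d_i|^2$ and $\|D_\ell\|^4\le\sum_{i,j}(d_i\cdot d_j)^2$. ∎

### A.3 Aggregation of the contributions

Let $P_{\ell,k}=(a_\ell W^{(\ell)})\cdots(a_{k+1}W^{(k+1)})$, with $P_{\ell,\ell}=I$.

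**Lemma A.4.** *In each range, for fixed $p$ and large $n$, one has $(\mathbb E\|P_{\ell,k}\|^p)^{1/p}\le C\theta^{\ell-k}$.*

*Proof.* For a unit vector $v$, the quantity $|P_{\ell,k}v|^2$ is distributed as $(n_\ell/n_k)\prod_{j=k+1}^\ell\rho_j\chi^2_{n_j}/n_j$, with independent factors. For integers $r$, one has $\mathbb E(\chi_m^2/m)^r\le(1+2r/m)^r$. A $\frac12$-net of the sphere with at most $5^{\omega n}$ points then gives

$$\big(\mathbb E\|P_{\ell,k}\|^{2r}\big)^{1/r}\le4\omega\,5^{\omega n/r}\prod_{j=k+1}^\ell\rho_j(1+2r/n).$$

Take $r=\lfloor\epsilon n\rfloor$. In (R1) any $\epsilon$ suffices. Under (S), $\rho_j\to\rho<1$, so choose $\epsilon$ with $\rho(1+2\epsilon)<1$. ∎

*Proof of Theorem 3.1(a).* Put $\beta_j=b_j+a_j^2\sigma_n^2$ for $j\geq1$. Unrolling the definitions from any layer $k$,

$$\begin{aligned}\Omega_\ell&=P_{\ell,k}\Omega_kP_{\ell,k}^\top+\sum_{j=k+1}^\ell P_{\ell,j}(\beta_jI+R_j)P_{\ell,j}^\top,\\ \Gamma_\ell&=P_{\ell,k}\Gamma_k+\sum_{j=k+1}^\ell P_{\ell,j}D_j.\end{aligned} \tag{15}$$

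The matrix $P_{\ell,j}$ is independent of $(R_j,D_j)$. Take $k=0$. Deleting the error terms gives $\hat\Omega_\ell$ and $\hat\Gamma_\ell:=\sigma_xP_{\ell,0}$, and $\hat M_\ell=\hat\Omega_\ell-\hat\Gamma_\ell\hat\Gamma_\ell^\top$.

Lemma A.3 is now applied twice. First, Lemma A.2 gives the crude bound

$$\mathbb E\|\Omega_\ell\|^4\le\mathbb E\|\Omega_\ell\|_F^4\le\mathbb E(y_1^{(\ell)}\cdot y_2^{(\ell)})^4\le Cn^2,$$

so $\mathbb E\|R_\ell\|^4\le C$. By (15) and Lemma A.4, this improves the crude bound to $\mathbb E\|\Omega_\ell\|^4\le C$. The second application then gives $\mathbb E\|R_\ell\|^4\le C/n$.

Summing the geometric series in (15), both $\Omega_L-\hat\Omega_L$ and $\Gamma_L-\hat\Gamma_L$ have operator norm $O(n^{-1/4})$ in $L^4$ and Frobenius norm $O(1)$ in $L^2$. The operator norms of $\Gamma_L$ and $\hat\Gamma_L$ are bounded in $L^2$, so Cauchy-Schwarz gives (a) for $M$. The statements for $K$ and $\Lambda$ follow by conjugating with the next weight matrix, which is independent of the errors. ∎

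*Proof of Theorem 3.1(b) and (c).* By (a) and Weyl's inequality, it suffices to treat $\hat X_L$. The argument is the same for the four matrices, so take

$$\hat M_L=\sum_{j=1}^L\beta_jP_{L,j}P_{L,j}^\top.$$

Let $\hat M_L^{[m]}$ retain the terms with $j>L-m$. By Lemma A.4,

$$\mathbb E\|\hat M_L-\hat M_L^{[m]}\|\le C\theta^m. \tag{16}$$

Let $\nu_L^{[m]}$ be obtained by starting (5) from $\delta_0$ at layer $\max(0,L-m)$. Multiply all widths by an integer tending to infinity, with $L$ fixed. Then (16) and Theorem 2.1 give $\mathcal W_1(\nu_L^M,\nu_L^{[m]})\le C\theta^m$.

Fix $m$ and take any sequence $(n,L)$ with $n\to\infty$. Along a subsequence, the number of retained terms is constant, and their coefficients and width ratios converge. Repeated use of Theorem 2.1, and the polynomial dependence of the moments, show that $\operatorname{esd}(\hat M_L^{[m]})$ and $\nu_L^{[m]}$ have the same limit. The moment bounds of Lemma A.4 upgrade this to convergence in expected $\mathcal W_1$ distance. Letting $m\to\infty$ proves (b).

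For (c), use the theorem of [22]: every $*$-polynomial in independent normalised real square Gaussian matrices converges almost surely, in normalised trace and in norm, to the same polynomial in free circular elements. In particular, the spectrum of a self-adjoint polynomial converges in Hausdorff distance to the support of its limit law. By Fatou's lemma, (16) also holds for the circular elements. The spectrum of a self-adjoint operator is 1-Lipschitz in the operator norm, so the same truncation and subsequence argument proves (c). ∎

## B Proof of Theorem 3.2

Set

$$A_\ell=n^{-1}\mathbb E\|\Sigma_\ell\|_F^2,\qquad\pi_\ell=s\sigma_x^2\,\rho_1\cdots\rho_{\ell-1}.$$

Section B.1 shows that errors can be measured relative to the exponentially small quantity $A_\ell$. Section B.2 computes $A_L$, and Section B.3 relates it to (2).

### B.1 Errors relative to the signal

Take two copies of the signal, and let

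$$\xi^{(\ell)}=\sqrt n\,\big((\Delta_\ell)_{11},(\Delta_\ell)_{22},(\Delta_\ell)_{12}\big).$$

Let $T_\ell$ be the transition operator of this chain from layer $\ell$ to layer $\ell+1$. Define the signed measures

$$m_\ell(g)=\mathbb E\Big[\frac{x_1\cdot x_2}{\sigma_x^2\sqrt n}\,g(\xi^{(\ell)})\Big].$$

Then $m_{\ell+1}(g)=m_\ell(T_\ell g)$. Expanding $\|\Sigma_\ell\|_F^2$ with two copies gives $A_\ell=m_\ell(\xi_3)$, and $A_1=\pi_1$.

Call $g$ *odd* if it is odd in $\xi_3$. Changing the sign of the second copy shows that $m_\ell(g)$ depends only on the odd part of $g$, and that $T_\ell$ preserves oddness.

In this subsection, fix $\theta$ as in (9), enlarged so that $\theta\ge\max(|\lambda|,\rho)$. Fix $p\ge4$ with $\theta^p\le\rho\theta$, and put

$$U(\xi)=1+|\xi|^p,\qquad N_\ell=\sup_{|g|\le U}|m_\ell(g)|.$$

The next lemma uses a compactness argument in the spirit of [23].

**Lemma B.1.** *For large $n$, one has $0<N_\ell\le CA_\ell$ for every $\ell\ge1$.*

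*Proof. Step 1: elementary bounds.* Lemma A.2 and Cauchy-Schwarz give $N_\ell\le C$. Equation (9) gives $N_{\ell+1}\le CN_\ell$ for $\ell\ge2$. Since $\mathsf F$ is bounded and is smooth near $q_\ell I$, its Taylor remainder bounds at that point hold globally. In particular $T_\ell\xi_3=\rho_\ell\xi_3+O(n^{-1/2}U)$, so

$$A_{\ell+1}=\rho_\ell A_\ell+O(n^{-1/2}N_\ell). \tag{17}$$

It follows that $A_\ell\to\pi_\ell>0$ for each fixed $\ell$.

For the rest of the proof, consider only states corresponding to $G\in\mathcal K$. If $|g|\le U$, then

$$|T_\ell g|+|\nabla T_\ell g|\le CU. \tag{18}$$

To see this, differentiate the density of $n$ independent $\mathcal N(0,G)$ pairs. The score has $L^2$ norm $O(\sqrt n)$, and $\partial_\xi=n^{-1/2}\partial_G$. Cauchy-Schwarz and (9) give (18).

*Step 2: smoothing over several layers.* We claim that there is $C_0$ with the following property. For each $k\ge1$, if $n$ and $\ell$ are large enough, then every odd $g$ with $|g|\le U$ admits $c_g$ such that

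$$|c_g|\le C_0\rho^k,\qquad|T_\ell\cdots T_{\ell+k}\,g-c_g\xi_3|\le C_0(\rho\theta)^kU. \tag{19}$$

It suffices to show that every sequence $(n,\ell,g)$ with $n,\ell\to\infty$ has a subsequence along which (19) eventually holds, with $C_0$ independent of $k$ and of the sequence. The state spaces exhaust $\mathbb R^3$. By (18) and Arzelà-Ascoli, we may assume that $T_{\ell+k}g$ converges locally uniformly to an odd, locally Lipschitz function $f$ with $|f|+|\nabla f|\le CU$.

By the central limit theorem for bounded triangular arrays, one step of the chain from states converging to $\xi$ converges in law to

$$(\lambda\xi_1,\lambda\xi_2,\rho\xi_3)+\mathcal N\big(0,\operatorname{diag}(\tau_1,\tau_1,\tau_3)\big),$$

where $\tau_1=s^2\operatorname{Var}(\phi(\sqrt{q_*}Z)^2)$ and $\tau_3=s^2V(q_*)^2>0$. Equation (9) supplies uniform integrability. Hence, locally uniformly,

$$T_\ell\cdots T_{\ell+k}\,g(\xi)\to H(\lambda^k\xi_1,\lambda^k\xi_2,\rho^k\xi_3),\qquad H(z)=\mathbb Ef(z+\Xi).$$

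Here $\Xi$ has independent centred Gaussian coordinates. Their variances are bounded uniformly in $k$, and $\operatorname{Var}\Xi_3\ge\tau_3$.

The function $H$ vanishes when $z_3=0$. Its derivative $\partial_3H(z)=\mathbb E[f(z+\Xi)\Xi_3]/\operatorname{Var}\Xi_3$ is bounded and Lipschitz on the unit ball, uniformly in $k$. Therefore

$$|H(z)-\partial_3H(0)z_3|\le\begin{cases}C|z_3||z|,&|z|\le1,\\C|z|^p,&|z|\ge1.\end{cases}$$

At $z=(\lambda^k\xi_1,\lambda^k\xi_2,\rho^k\xi_3)$, both bounds are at most $C(\rho\theta)^kU(\xi)$. With $c_g=\rho^k\partial_3H(0)$, this proves (19) eventually on each fixed ball.

By (9), the left side of the second inequality in (19) is everywhere at most $C(\theta^{pk}|\xi|^p+1+|\xi|)$. Outside a ball whose radius depends only on $k$, this is at most $2C(\rho\theta)^kU$. This proves (19).

*Step 3: iteration.* Integrating (19) against $m_\ell$ gives

$$N_{\ell+k+1}\le C_0\rho^k(A_\ell+\theta^kN_\ell).$$

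Fix $k$ with $\theta^k\le\rho/(4C_0)$. Fix $\ell_0\ge2$ so that, for $\ell\ge\ell_0$, (19) applies and $\rho_\ell\cdots\rho_{\ell+k}\ge\frac34\rho^{k+1}$. By Step 1, there is $C_1\ge4C_0/\rho$ such that $0<N_\ell\le C_1A_\ell$ for all $\ell\le\ell_0+k$ and large $n$.

Suppose that this holds at some $\ell\ge\ell_0$. Iterating (17) gives $A_{\ell+k+1}\ge\frac12\rho^{k+1}A_\ell>0$, for $n$ large independently of $\ell$. Thus

$$N_{\ell+k+1}\le\frac{2C_0}\rho(1+\theta^kC_1)\,A_{\ell+k+1}\le C_1A_{\ell+k+1}.$$

Induction concludes. ∎

### B.2 Contribution of order $1/n$

Expansions of the following kind are familiar from finite-width perturbation theory [24, 25]. Lemma B.1 controls their remainders at every depth.

**Lemma B.2.** *For large $n$, one has $A_{\ell+1}=\rho_\ell A_\ell(1+\gamma_{n,\ell}/n)$, where $\gamma_{n,\ell}$ is uniformly bounded and tends to $\gamma$ as $n,\ell\to\infty$.*

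*Proof.* Mehler's formula and the heat equation give

$$\mathsf F_{12}(G)=s\,a(G_{11})a(G_{22})\,G_{12}+\tfrac23s\,a'(G_{11})a'(G_{22})\,G_{12}^3+O(G_{12}^5).$$

Given $G_\ell=G$, the vector $\xi^{(\ell+1)}$ has third central moments $O(n^{-1/2})$. Its covariance is a bounded function of $G$, smooth near $q_\ell I$, and equals $\operatorname{diag}(\tau_1,\tau_1,\tau_3)+O(|\Delta_\ell|)$. The $(1,3)$ entry is

$$s^2\operatorname{Cov}_G\big(\phi(h_1)^2,\phi(h_1)\phi(h_2)\big)=s^2a(\tilde a-aV)\,G_{12}+O(|\Delta_\ell|^2).$$

In these two covariance formulas and in the next display, all coefficients, including $\rho,\lambda,\alpha,\tau_i$, are evaluated at $q_\ell$. Taylor expansion gives

$$\begin{aligned}
T_\ell\xi_3&=\rho\xi_3\Big[1+\frac{\alpha(\xi_1+\xi_2)}{\sqrt n}+\frac1n\Big(\frac{a''}{2a}(\xi_1^2+\xi_2^2)+\alpha^2\xi_1\xi_2+\frac23\alpha^2\xi_3^2\Big)\Big]+O(n^{-3/2}U),\\
T_\ell(\xi_1\xi_3)&=\rho\xi_3\Big[\lambda\xi_1+\frac1{\sqrt n}\Big(\big(\lambda\alpha+\tfrac12F''\big)\xi_1^2+\lambda\alpha\xi_1\xi_2+s\big(\tfrac{\tilde a}a-V\big)\Big)\Big]+O(n^{-1}U),\\
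T_\ell(\xi_3^3)&=\rho\xi_3\,(\rho^2\xi_3^2+3\tau_3)+O(n^{-1/2}U),\\
T_\ell(\xi_1^2\xi_3)&=\rho\xi_3\,(\lambda^2\xi_1^2+\tau_1)+O(n^{-1/2}U),\\
T_\ell(\xi_1\xi_2\xi_3)&=\rho\lambda^2\,\xi_1\xi_2\xi_3+O(n^{-1/2}U).
\end{aligned}$$

Write $\langle g\rangle_\ell=m_\ell(g)/A_\ell$. By Lemma B.1, $|\langle g\rangle_\ell|\le C$ whenever $|g|\le U$, and $A_{\ell+1}/A_\ell=\rho_\ell+O(n^{-1/2})$.

Integrate the last three lines against $m_\ell$ and divide by $A_{\ell+1}$. This gives affine recursions with errors $O(n^{-1/2})$, whose multipliers tend to $\rho^2$, $\lambda^2$ and $\lambda^2$. Hence, as $n,\ell\to\infty$,

$$\langle\xi_3^3\rangle_\ell\to3v_3,\qquad\langle\xi_1^2\xi_3\rangle_\ell\to v_1,\qquad\langle\xi_1\xi_2\xi_3\rangle_\ell\to0.$$

The second line gives an affine recursion for $\sqrt n\langle\xi_1\xi_3\rangle_\ell$. Its multiplier is $F'(q_\ell)+O(n^{-1/2})$. Its forcing term is bounded and tends to $(1-\lambda)\delta$. Its initial value is $2s\sigma_x^2$, by a direct Gaussian computation. This quantity is therefore uniformly bounded and tends to $\delta$.

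Substitute these limits into the first line, using the symmetry between the two copies. The result is $\gamma_{n,\ell}\to2\alpha\delta+(a''/a)v_1+2\alpha^2v_3=\gamma$. ∎

Summing logarithms, with the layers $\ell\le\sqrt n$ treated separately, gives

$$\log(A_L/\pi_L)=\gamma L/n+o(1+L/n),\quad\text{uniformly in }L. \tag{20}$$

### B.3 From the cross-covariance to the log-determinant

**Lemma B.3.** *There is $\kappa\in(0,\infty)$ such that $2I_L^{\mathcal G}/(nA_L)\to\kappa$ whenever both $n$ and $L$ tend to infinity.*

*Proof.* Define $J(S)=\log\det(I+S^\top K_L^{-1}S)$, so that $2I_L^{\mathcal G}=\mathbb EJ(\Sigma_L)$. Since $K_L\succeq\sigma_n^2I$, the gradient of $J$ has Frobenius norm at most $2\|S\|_F/\sigma_n^2$. Thus

$$|J(S)-J(S')|\le C\|S-S'\|_F\big(\|S\|_F+\|S'\|_F\big). \tag{21}$$

Let $\theta$ serve for both (9) and Lemma A.4, and let $t$ be the least integer with $\theta^t\le1/n$. Put

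$$k=\max(0,L-1-3t),\qquad\Sigma'=W^{(L)}P_{L-1,k}\Gamma_k.$$

Write $\mathbb E_k$ for expectation conditional on the first $k$ weight matrices.

*Step 1: the last $O(\log n)$ layers act linearly on the signal.* The function $\psi$ has linear growth, so the bound $|\mathbb E_G\psi(h_1)\psi(h_2)|\le C|\Delta|^3$ holds globally. The identity in (14) and Lemma B.1 then give

$$\mathbb E\|D_j\|_F^2\le CN_j\le CA_j.$$

For $k<j<L$, independence and Lemma B.2 yield

$$\mathbb E\|W^{(L)}P_{L-1,j}D_j\|_F^2=s\rho_{j+1}\cdots\rho_{L-1}\,\mathbb E\|D_j\|_F^2\le CA_L.$$

By (15), $\mathbb E\|\Sigma_L-\Sigma'\|_F^2\le Ct^2A_L$. Together with (21), this gives

$$\mathbb E\|\Sigma'\|_F^2\sim nA_L,\qquad\mathbb EJ(\Sigma_L)=\mathbb EJ(\Sigma')+o(nA_L). \tag{22}$$

*Step 2: $K_L$ forgets the first $k$ layers.* Fix $m$, and let $K^{[m]}=\sigma_n^2I+W^{(L)}\hat M_{L-1}^{[m]}W^{(L)\top}$. We claim that, uniformly over the first $k$ weight matrices,

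$$\mathbb E_k\big[\|K_L-K^{[m]}\|+\|\Sigma'\|^2\big]\le C\theta^m+o(1). \tag{23}$$

For $k=0$, this follows from Theorem 3.1(a), (16) and Lemma A.4.

Let $k\ge1$. Since $\phi$ is bounded, $\|\Gamma_j\|^2\le\|\Omega_j\|\le Cn$ for all weights. Lemma A.4 therefore gives $\mathbb E_k\|\Sigma'\|^2=o(1)$.

By (9), the moment bounds of Lemma A.2 hold under $\mathbb E_k$ at all layers beyond $k+t$. The proof of Lemma A.3 uses only these bounds and the laws of the inputs, the noise and the current weights. It therefore applies under $\mathbb E_k$ at those layers, and the two passes of Section A.3 can be repeated:

- For $\ell>k+t$, the crude bound gives $\mathbb E_k\|R_\ell\|^4\le C$. Also $\mathbb E_k\|D_\ell\|^4\le C/n$.
- Unrolling (15) from $k+t$ gives $\mathbb E_k\|\Omega_\ell\|^4\le C$ for $\ell\ge k+2t$. Hence $\mathbb E_k\|R_\ell\|^4\le C/n$ for $\ell>k+2t$.

Finally, unroll (15) from $k+2t$ to $L-1=k+3t$ to obtain

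$$\mathbb E_k\big[\|\Omega_{L-1}-\hat M_{L-1}^{[m]}\|+\|\Gamma_{L-1}\|^2\big]\le C\theta^m+Cn^{-1/4}.$$

Conjugating with $W^{(L)}$ proves (23).

*Step 3: reduction to a trace.* Both $K_L$ and $K^{[m]}$ dominate $\sigma_n^2I$, and $0\le u-\log(1+u)\le\min(u,u^2)$ for $u\ge0$. Therefore

$$\big|J(\Sigma')-\operatorname{tr}\big(\Sigma'^\top(K^{[m]})^{-1}\Sigma'\big)\big|\le C\|\Sigma'\|_F^2\min\big(1,\ \|K_L-K^{[m]}\|+\|\Sigma'\|^2\big).$$

Under $\mathbb E_k$, the squared norm of each column of $\Sigma'$ is a constant times a product of $L-k$ independent $\chi_n^2/n$ variables. Minkowski's inequality gives

$$\mathbb E_k\|\Sigma'\|_F^4\le(1+2/n)^{L-k}\big(\mathbb E_k\|\Sigma'\|_F^2\big)^2. \tag{24}$$

Conditional Cauchy-Schwarz and (22)–(24) now yield

$$2I_L^{\mathcal G}=\mathbb E\operatorname{tr}\big(\Sigma'^\top(K^{[m]})^{-1}\Sigma'\big)+\big(O(\theta^{m/2})+o(1)\big)nA_L. \tag{25}$$

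*Step 4: evaluation of the trace.* Write $\Sigma'=Y\,P_{L-m,k}\Gamma_k$, with $Y=W^{(L)}P_{L-1,L-m}$. The pair $(Y,K^{[m]})$ depends only on the last $m$ weight matrices, so it is independent of $P_{L-m,k}\Gamma_k$.

Multiplying $W^{(L-m+1)}$ on the right by an orthogonal matrix $O$ preserves its law, sends $Y$ to $YO$, and leaves $K^{[m]}$ unchanged. Hence $\mathbb E[Y^\top(K^{[m]})^{-1}Y]$ is a multiple of the identity. The expectation in (25) thus equals

$$\mathbb E\|\Sigma'\|_F^2\cdot\frac{\mathbb E\operatorname{tr}\big(Y^\top(K^{[m]})^{-1}Y\big)}{\mathbb E\|Y\|_F^2}.$$

The matrices $Y$ and $K^{[m]}$ are polynomials in $m$ Gaussian matrices, with coefficients that converge as $L\to\infty$. By [22] and polynomial approximation of the inverse, the ratio has a limit $\kappa_m$.

These limits are bounded below uniformly in $m$. Indeed, $\mathbb E\|K^{[m]}\|\le C$ uniformly in $m$, and $\mathbb E\|Y\|_F^4\le2(\mathbb E\|Y\|_F^2)^2$ for large $n$, as in (24). By Markov's inequality and Cauchy-Schwarz, an event $\{\|K^{[m]}\|\le C'\}$ carries at least half of $\mathbb E\|Y\|_F^2$. Hence $\kappa_m\ge1/(2C')$.

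We have shown that $\limsup|2I_L^{\mathcal G}/(nA_L)-\kappa_m|\le C\theta^{m/2}$ for every $m$. So $(\kappa_m)$ is a Cauchy sequence, and its limit is the required $\kappa$. ∎

*Proof of Theorem 3.2.* For fixed $L$, Theorem 3.1(b) and Proposition 1 give $I_L^{\mathcal G}/n\to\mathcal I_L$, because $\log$ is Lipschitz on $[\sigma_n^2,\infty)$. Also $\mathcal I_L>0$, since the minima in (6) are attained and $Q_L$ is strictly increasing in $\beta_0$. Therefore

$$\frac{I_L^{\mathcal G}}{nA_L}\to\frac{\mathcal I_L}{\pi_L}\qquad(n\to\infty,\ L\text{ fixed}).$$

Letting $n$ grow fast enough with $L$ in Lemma B.3 shows that $\mathcal I_L/\pi_L\to\kappa/2$. Since $\rho_\ell\to\rho$ geometrically and no $\rho_\ell$ vanishes, $\mathcal I_L/\rho^L$ has a finite positive limit.

Every sequence of depths has a subsequence that is constant or tends to infinity. In either case,

$$\frac{I_L^{\mathcal G}}{n\mathcal I_L}=(1+o(1))\,\frac{A_L}{\pi_L},$$

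so this holds uniformly in $L$. Combining it with (20) proves (8). ∎
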